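# The Optimal High-Probability Regret of Risk-averse Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Maillard (2013) gave a high-probability bound on the empirical regret of `RA-UCB`, an algorithm for bandits whose arms are ranked by entropic risk. We find the best possible bound of this kind, for any number of light-tailed arms. With a smaller exploration threshold, the $(1-\delta)$-quantile of the empirical regret equals $D\log T+z_\delta\sqrt{v\log T}+o(\sqrt{\log T})$ for fixed $\delta$, and $Q(\beta)\log T+o(\log T)$ for $\delta=T^{-\beta}$, $0<\beta<1$. All constants are explicit. No strategy with asymptotically optimal expected regret improves on $Q(\beta)$. Under a mild uniformity condition, none that is optimal up to $o(\sqrt{\log T})$ improves on $D$ or $v$.*

**Keywords:** Multi-armed bandits, entropic risk, regret quantiles, large deviations, lower bounds.

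## 1 Introduction

In a stochastic bandit problem, a learner repeatedly samples one of several unknown distributions and collects the outcome as a reward. A learner who fears bad outcomes has two reasons to leave the classical formulation. The arms should be compared by a risk measure, and the guarantee should concern the rewards of the run that is actually played.

Maillard [14] addressed both points. He ranked the arms by their entropic risk and introduced the `RA-UCB` algorithm. His Theorem 1 bounds its expected risk-averse regret and, with high probability, its empirical regret. Both bounds are logarithmic in the horizon $T$. They contain a numerical factor and a problem-dependent factor $1+\epsilon_a$, and they come without a converse.

The expected regret is now well understood. A change of variable turns the entropic ranking into a ranking by means. For means, the constant of Burnetas and Katehakis [4] is attained in nonparametric models [1, 12], and Ramdas [16] characterizes when it can be attained. Other risk measures are treated in [2, 5].

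Less is known about deviations, which were studied early on in [17]. Fan and Glynn [8] and Panda and Agrawal [15] study the probability that an optimized algorithm pulls a bad arm far more than $\log T$ times. Gupta, Sethi and Agrawal [11] bound pseudo-regret tails for an empirical likelihood policy, with an exact exponent for linear deviations on a Gaussian instance. The closest work is [9], where Fan and Glynn prove central limit theorems for the pseudo-regret of Gaussian-tuned UCB and Thompson sampling. To our knowledge, the smallest achievable quantiles of the empirical regret have not been identified, either to second order at fixed confidence or to first order at polynomial confidence.

We identify both, and show that a single tuning of `RA-UCB` attains them. The analysis in [14] bounds the number of pulls and the cost of these pulls separately. Yet the two are dependent: a very low reward increases the regret, and it also shortens the exploration of the arm that produced it. We control both effects with one supermartingale.

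Section 2 defines the problem and the constants. Section 3 gives a bound valid for every strategy. Section 4 describes the algorithm, and Section 5 proves the upper bounds (Theorem 1, Corollary 1). Section 6 proves the matching lower bounds (Theorem 2). Lemmas 1 to 4 are proved in the appendices.

## 2 Setup and Notation

There are $A\ge2$ arms, with laws $\nu_a$ on $(-\infty,B]$ for a known $B$. The $i$-th sample of arm $a$ is $X_{i,a}$, and all samples are independent. We write $N_a$ for the number of pulls of arm $a$ in $T\ge A$ rounds. Strategies may be randomized and may know $T$.

### 2.1 The risk measure and its divergence

Fix $\lambda>0$, and put
$$\kappa(\nu)=-\frac1\lambda\log\mathbb E_\nu e^{-\lambda X},\qquad w(x)=e^{-\lambda x}-e^{-\lambda B},$$
so that $\mathbb E_\nu w(X)=w(\kappa(\nu))$. In a *problem*, all the $\kappa(\nu_a)$ are finite, a single arm $\star$ attains their maximum $\kappa^\star$, and $\kappa^\star<B$. Unless stated otherwise, $a$ ranges over the suboptimal arms.

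A law is *light* if $\mathbb E e^{-\theta X}<\infty$ for all $\theta>0$. Our asymptotic statements assume light arms, which is weaker than the sub-Gaussian assumption of [14, Corollary 1]. Theorem 1 does not need this assumption.

Let $V=w(X)/w(\kappa^\star)\ge0$. Its mean is $1$ under $\nu_\star$ and exceeds $1$ under $\nu_a$. Define
$$G_u=1-u+uV,\qquad K(\mu)=\max_{u\in[0,1]}\mathbb E_\mu\log G_u,\qquad K_a=K(\nu_a).$$
This is the dual form of the minimal Kullback–Leibler divergence [12], and $K_a$ is the constant $\mathbf K_a$ of [14]. One may read $G_u$ as the return on betting a fraction $u$ of one's wealth against the arm. The next lemma states the usual optimality conditions for such bets (see [3] for $s=0$).

**Lemma 1.** *Let $1<\mathbb E_\mu V<\infty$ and $s\ge0$. There is $u\in(0,1]$ such that $G_u^{-s-1}$ is $\mu$-integrable and*
$$\mathbb E_\mu\big[G_u^{-s}\,G_{u'}/G_u\big]\le\mathbb E_\mu\big[G_u^{-s}\big]\qquad\text{for all }u'\in[0,1].$$
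*This $u$ minimizes $u'\mapsto\mathbb E_\mu G_{u'}^{-s}$. If $s=0$, then $K(\mu)=\mathbb E_\mu\log G_u\in(0,\infty)$.*

Let $u_a$ be the fraction obtained for $\mu=\nu_a$ and $s=0$. Put $\ell_a=\log G_{u_a}$ and $S_{k,a}=\sum_{i\le k}\ell_a(X_{i,a})$. Then
$$\mathbb E_{\nu_a}\ell_a=K_a,\qquad \mathbb E_{\nu_a}\big[G_ue^{-\ell_a}\big]\le1\quad\text{for all }u\in[0,1].\tag{1}$$
In particular, both $e^{\ell_a}$ and $e^{-\ell_a}$ are integrable.

### 2.2 Two regrets

With $\Delta_a=\kappa^\star-\kappa(\nu_a)$, the risk-averse regret and the empirical regret of [14] are
$$\overline{\mathfrak R}_T=\sum_a\Delta_a\,\mathbb E N_a,\qquad \mathfrak R_T=\sum_{i=N_\star+1}^TX_{i,\star}-\sum_a\sum_{i=1}^{N_a}X_{i,a}.$$
The first sum in $\mathfrak R_T$ consists of $\sum_aN_a$ unobserved *fictitious plays*. Given the history of the game, they are i.i.d. with law $\nu_\star$. The best bound that holds with probability $1-\delta$ is the quantile
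$$q_T(\delta)=\inf\{y:\mathbb P(\mathfrak R_T>y)\le\delta\}.$$

### 2.3 The cost of confidence

Let $d_a=\mathbb E_{\nu_\star}X-\mathbb E_{\nu_a}X$. This number may be negative, since a risky arm may have the larger mean. Define
$$D=\sum_a\frac{d_a}{K_a},\qquad v=\sum_av_a,\qquad v_a=\frac{\operatorname{Var}_{\nu_\star}(X)+\operatorname{Var}_{\nu_a}\big(X+\frac{d_a}{K_a}\ell_a\big)}{K_a}.$$

For $\theta\ge0$, let $\Lambda(\theta)=\log\mathbb E_{\nu_\star}e^{\theta X}$ and
$$F_a(\theta,s,u)=\mathbb E_{\nu_a}\big[e^{\Lambda(\theta)-\theta X}G_u^{-s}\big],$$
with the convention $G_u^0=1$. We call a real number $s$ *admissible* for $(a,\theta)$ in either of two cases:

- $s\ge0$ and $F_a(\theta,s,u)\le1$ for some $u\in[0,1]$;
- $s<0$ and $F_a(\theta,s,u)\le1$ for all $u\in[0,1]$.

Let $\psi_a(\theta)$ be the infimum of the admissible numbers, with $\inf\emptyset=\infty$. It is the price, in regret scaled by $\theta$, of one unit of evidence against arm $a$. Finally, set
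$$\Psi=\sum_a\psi_a,\qquad Q(\beta)=\inf_{\theta>0}\frac{\Psi(\theta)+\beta}{\theta}.$$

**Lemma 2.** *Let the arms be light. Let $\mathcal M_a$ be the set of light laws $\mu$ with $\mathrm{KL}(\mu\|\nu_a)<\infty$ and $\kappa(\mu)<\kappa^\star$.*

*(a) The admissible numbers form the interval $[\psi_a(\theta),\infty)$, and*
$$\psi_a(\theta)=\sup_{\mu\in\mathcal M_a}\frac{\Lambda(\theta)-\theta\,\mathbb E_\mu X-\mathrm{KL}(\mu\|\nu_a)}{K(\mu)}.\tag{2}$$
*The supremum is attained whenever it is finite.*

*(b) The function $\psi_a$ is convex and lower semicontinuous, with $\psi_a(0)=0$. It is finite exactly on an interval $[0,\theta_a)$ with $0<\theta_a\le\infty$, and is differentiable on $(0,\theta_a)$.*

*(c) For some constant $c$ and all small $\theta>0$, the number $\theta d_a/K_a+\theta^2v_a/2+c\theta^3$ is admissible.*

**Contribution.** We prove a finite-time bound on $\mathfrak R_T$ in terms of admissible numbers. We then show that $D$, $v$ and $Q$ give the exact quantiles of `RA-UCB`, and that these quantiles are optimal.

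## 3 A Bound on the Empirical Regret of Any Strategy

We measure the evidence against an arm after $k$ samples in two ways:
$$W_{k,a}=\max_{u\in[0,1]}\sum_{i\le k}\log G_u(X_{i,a}),\qquad M_{k,a}=\int_0^1\prod_{i\le k}G_u(X_{i,a})\,du.$$
The second is the wealth of the universal portfolio, and it is classical [6] that
$$\log M_{k,a}\ge W_{k,a}-\log(k+1).\tag{3}$$
Indeed, let $\hat u$ be a maximizer. Then $G_u\ge\frac u{\hat u}G_{\hat u}$ for $u<\hat u$, and $G_u\ge\frac{1-u}{1-\hat u}G_{\hat u}$ for $u>\hat u$. Integrating the $k$-th powers of these ratios gives $1/(k+1)$.

**Proposition 1.** *Fix any strategy, $\theta>0$, numbers $s_a$ admissible for $(a,\theta)$, and $L,b\ge0$. Let $\Omega$ be the event that, for some $a$,*
$$\big(s_a>0\text{ and }W_{N_a,a}>L+b\big)\quad\text{or}\quad\Big(s_a<0\text{ and }\max_{0\le k\le N_a}\log M_{k,a}<L-b\Big).$$
*Then, with probability at least $1-\delta-\mathbb P(\Omega)$,*
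$$\mathfrak R_T\le\frac1\theta\Big(\sum_a\big(s_aL+|s_a|b\big)+\log\frac1\delta\Big).\tag{4}$$

The proposition asks for a control of the evidence gathered on each arm, where [14, Proposition 1] asks for a control of the number of pulls. Its proof is a version of Wald's exponential martingale argument.

*Proof.* For each arm we choose fractions $u_{i,a}$ that depend only on its first $i-1$ samples, and we put $Z_a=\prod_{i\le N_a}G_{u_{i,a}}(X_{i,a})$.

If $s_a\ge0$, take a constant $u$ with $F_a(\theta,s_a,u)\le1$. Then $\log Z_a\le W_{N_a,a}$.

If $s_a<0$, let $\sigma$ be the first $k\ge0$ with $\log M_{k,a}\ge L-b$. Take
$$u_{i,a}=\frac1{M_{i-1,a}}\int_0^1u\prod_{j<i}G_u(X_{j,a})\,du\quad\text{for }i\le\sigma,$$
and $u_{i,a}=0$ afterwards. Since $G_u$ is affine in $u$, we have $Z_a=M_{N_a\wedge\sigma,a}$.

In both cases $Z_a^{s_a}\le e^{s_aL+|s_a|b}$ outside $\Omega$.

By admissibility, the factor $e^{\Lambda(\theta)-\theta X_{i,a}}G_{u_{i,a}}(X_{i,a})^{-s_a}$ has conditional mean at most one at the round when $X_{i,a}$ is drawn. The product of all these factors over the game therefore has mean at most one. Given the history, the exponential of $\theta$ times the sum of the fictitious plays has mean $e^{\Lambda(\theta)\sum_aN_a}$. Hence
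$$\mathbb E\Big[e^{\theta\mathfrak R_T}\prod_aZ_a^{-s_a}\Big]\le1,$$
and Markov's inequality gives (4). ∎

## 4 The RA-UCB Algorithm with a Smaller Threshold

For $r<B$, define $G^r_u$, $W_{k,a}(r)$ and $M_{k,a}(r)$ as above, with $w(r)$ in place of $w(\kappa^\star)$. Fix $\gamma\in(0,1)$ and put $L=\log(1/\gamma)$. The index of any arm after $k$ samples is
$$U_{k,a}=\sup\{r<B:\ W_{k,a}(r)\le L+\log(k+1)\}.$$
The algorithm pulls each arm once, and then always pulls an arm of largest current index.

By the dual formula of [14, Lemma 3], this is `RA-UCB` with the threshold $\log(2e(t+e)t^2/\gamma)$ replaced by $\log((k+1)/\gamma)$. Calibrating such thresholds by a mixture martingale follows [1].

For $r<r'<B$ we have
$$W_{k,a}(r)\le W_{k,a}(r')\le W_{k,a}(r)+k\log\frac{w(r)}{w(r')}.\tag{5}$$
Thus $W_{k,a}(\cdot)$ is continuous and nondecreasing, and $U_{k,a}\ge r$ if and only if $W_{k,a}(r)\le L+\log(k+1)$.

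**Lemma 3.** *Let $U_k$ be the index computed from $k$ samples of $\nu$, and let $r<B$. Put $h(\nu,r)=-\log\inf_u\mathbb E_\nu(G_u^r)^{-1/2}$.*

*(a) If $\kappa(\nu)\ge r$, then $\mathbb P(\exists k:U_k<r)\le\gamma$.*

*(b) If $-\infty<\kappa(\nu)<r$, then $h(\nu,r)>0$ and $\mathbb P(U_k\ge r)\le\sqrt{(k+1)/\gamma}\;e^{-kh(\nu,r)}$.*

*(c) If $\nu$ is light and $w(\kappa(\nu))\ge(1+\epsilon)w(r)$ with $0<\epsilon\le1$, then $h(\nu,r)\ge\epsilon^2(\mathbb E_\nu w)^2/(64\,\mathbb E_\nu w^2)$.*

## 5 Regret Analysis

We check that the evidence against each suboptimal arm stops near $L$. Fix an integer $n\ge1$ and a number $y\ge0$. Put $b=1+y+\log n$ and $h_a=h(\nu_a,\kappa^\star)$.

**Exploration stops in time (step 1).** Let $\tau_a=\min\{k\ge1:U_{k,a}<\kappa^\star\}$. If the index of $\star$ never falls below $\kappa^\star$, then $N_a\le\tau_a$. By Lemma 3, outside an event of probability at most
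$$p_1=\gamma+\sum_a\Big(\sqrt{(n+1)/\gamma}\;e^{-nh_a}+n\,\nu_a(V>e^y)\Big),$$
we have $N_a\le\tau_a\le n$ and $V(X_{i,a})\le e^y$ for all $a$ and all $i\le n$. Since $N_a-1<\tau_a$, it follows that
$$W_{N_a,a}\le W_{N_a-1,a}+y\le L+\log n+y\le L+b.\tag{6}$$

**Exploration does not stop early (step 2).** Suppose that $m=T-An\ge1$. Define $r_n$ by $w(r_n)=e^{-1/n}w(\kappa^\star)$. By Lemma 3(b), $U_{m,\star}<r_n$ outside an event of probability at most
$$p_2=\sqrt{T/\gamma}\;e^{-(T-An)h(\nu_\star,r_n)}.$$
On the event of step 1 we have $N_\star>m$. So at some round the optimal arm has exactly $m$ samples and the largest index. At that round each arm $a$ has some number $k\le N_a\le n$ of samples, and $U_{k,a}<r_n$. By (5), $W_{k,a}>L+\log(k+1)-1$. By (3),
$$\max_{k\le N_a}\log M_{k,a}\ge L-1.\tag{7}$$

**The expected number of pulls (step 3).** By Lemma 3(b), $t_a=\mathbb E\tau_a$ is finite. We have $S_{\tau_a-1,a}\le W_{\tau_a-1,a}\le L+\log\tau_a$, and therefore
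$$S_{\tau_a,a}\le L+\log\tau_a+\log\sum_{i\le\tau_a}e^{\ell_a(X_{i,a})}.$$
Put $L_a=L+\log\mathbb E_{\nu_a}V$. Wald's identity and Jensen's inequality give $K_at_a\le L_a+2\log t_a$. Since $t_a\ge1$ and $\log t_a\le\sqrt{t_a}$, we get $\sqrt{t_a}\le(L_a+2)/K_a$. Hence $K_at_a\le L_a+4\log((L_a+2)/K_a)$.

Step 3 and Lemma 3(a) prove the first part of the following theorem. Steps 1 and 2 and Proposition 1 prove the second.

**Theorem 1.** *On every problem, `RA-UCB` with parameter $\gamma=e^{-L}$ satisfies*
$$\overline{\mathfrak R}_T\le\sum_a\frac{\Delta_a}{K_a}\Big(L_a+4\log\frac{L_a+2}{K_a}\Big)+\gamma T\max_a\Delta_a.$$
*Let $\theta>0$, let $s_a$ be admissible for $(a,\theta)$, and let $\delta\in(0,1)$, $y\ge0$ and $1\le n<T/A$. With probability at least $1-\delta-p_1-p_2$,*
$$\mathfrak R_T\le\frac1\theta\Big(L\sum_as_a+\log\frac1\delta+(1+y+\log n)\sum_a|s_a|\Big).\tag{8}$$
*If all $s_a\ge0$, the term $p_2$ and the restriction $n<T/A$ can be dropped.*

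From now on, the arms are light and
$$\gamma=1/T,\qquad L=\log T,\qquad n=\lceil2L/\min_ah_a\rceil.$$
The problem and $\lambda$ are fixed while $T\to\infty$. Constants $C$ may depend on them and may change from line to line. Lemma 3(c) gives $h(\nu_\star,r_n)\ge1/(Cn^2)$, so
$$p_1+p_2\le\frac{1+o(1)}T+n\sum_a\nu_a(V>e^y).\tag{9}$$

To describe a typical run, let $\mathbf k=(k_a)$ be a vector of counts with $|\mathbf k|=\sum_ak_a\le T$. Put
$$R(\mathbf k)=\sum_{j\le|\mathbf k|}Y_j-\sum_a\sum_{i\le k_a}X_{i,a},\qquad Y_j=X_{T+1-j,\star}.$$
For every strategy, $\mathfrak R_T=R(\mathbf N)$ with $\mathbf N=(N_a)$.

**Lemma 4.** *Fix $\zeta>0$. There is $C$ such that the following holds for large $T$ and all $x\in[0,L]$, with $\omega=x+\log L$. With probability at least $1-Ce^{-x}$:*

*(a) $S_{k,a}-S_{j,a}\ge K_a(k-j)/2-C\omega$ for all $a$, $j\le n$ and $k\ge j$;*

*(b) $\big|R(\mathbf k)-R(\mathbf j)-\sum_ad_a(k_a-j_a)\big|\le\zeta|\mathbf k-\mathbf j|+C\omega$ whenever $\mathbf j\le\mathbf k$ and $\max_aj_a\le n$;*

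*(c) under `RA-UCB`, $N_a\le n$ and $|S_{N_a,a}-L|\le C\omega$ for all $a$.*

**Corollary 1.** *For light arms and $\gamma=1/T$, `RA-UCB` has $\overline{\mathfrak R}_T\le\sum_a\frac{\Delta_a}{K_a}\log T+O(\log\log T)$. Moreover, for each $\beta\in(0,1)$:*

*(a) $q_T(T^{-\beta})=Q(\beta)\log T+o(\log T)$.*

*(b) If $v>0$, then uniformly over $T^{-\beta}\le\delta\le1/2$,*
$$q_T(\delta)\le D\log T+\sqrt{2v\log T\,\log(2/\delta)}+O\big(\log\log T+\log(1/\delta)\big).$$

*(c) $(\mathfrak R_T-D\log T)/\sqrt{\log T}$ converges in law to $\mathcal N(0,v)$. Hence, for fixed $\delta$ and with $z_\delta$ the standard normal $(1-\delta)$-quantile,*
$$q_T(\delta)=D\log T+z_\delta\sqrt{v\log T}+o\big(\sqrt{\log T}\big).\tag{10}$$

*Proof.* The bound on $\overline{\mathfrak R}_T$ is immediate from Theorem 1.

(a) Take $y=\epsilon L$ with $\epsilon>0$. Since $V$ has all moments, (9) is $O(1/T)$. Apply (8) with $s_a=\psi_a(\theta)$ and $\delta=T^{-\beta}/2$. Letting $\epsilon\to0$ and optimizing over $\theta$ gives $\limsup q_T(T^{-\beta})/L\le Q(\beta)$. The reverse inequality follows from Theorem 2(a) below and the bound on $\overline{\mathfrak R}_T$.

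(b) Put $x=\log(2/\delta)$ and $y=x+\log n+C$. By Markov's inequality, (9) is at most $\delta/2$ for a suitable $C$ and large $T$. Use (8) at level $\delta/2$, with the numbers from Lemma 2(c). For all $\theta$ up to some $\theta_0>0$, this gives
$$q_T(\delta)\le DL+\theta vL/2+x/\theta+C(\theta^2L+x+\log L).$$
Choose $\theta=\min\{\theta_0,\sqrt{2x/(vL)}\}$.

(c) By Lemma 4(c), $N_a\le n$ with probability tending to one, and $S_{N_a,a}=L+O_P(\log L)$. Since $\max_{k\le n}|S_{k,a}-kK_a|=O_P(\sqrt L)$, we have $N_a=n_a+O_P(\sqrt L)$, where $n_a=\lfloor L/K_a\rfloor$.

By Kolmogorov's maximal inequality, moving the endpoint of a centered i.i.d. sum by $o_P(L)$ from a deterministic value changes the sum by $o_P(\sqrt L)$. This is Anscombe's argument. Writing bars for centered variables, we obtain
$$N_a=\frac L{K_a}-\frac1{K_a}\sum_{i\le n_a}\bar\ell_a(X_{i,a})+o_P(\sqrt L),$$
and then
$$\mathfrak R_T=DL+\sum_{j\le\sum_an_a}\bar Y_j-\sum_a\sum_{i\le n_a}\Big(\bar X_{i,a}+\frac{d_a}{K_a}\bar\ell_a(X_{i,a})\Big)+o_P(\sqrt L).$$
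These sums are independent and have deterministic lengths. Their total variance is $vL+O(1)$, and the central limit theorem applies. ∎

**Discussion.** With $\gamma=1/T$, the analysis in [14] allows about $4(1+\epsilon_a)L/K_a$ pulls of arm $a$. Its Proposition 1 charges each of them at least $\mathbb E_{\nu_\star}X-\kappa(\nu_a)$, which is positive and at least $d_a$. Corollary 1 replaces these two quantities by $L/K_a$ and $d_a$, and gives the exact deviations around their product. When $D<0$, it shows that the empirical regret is negative with high probability, which the earlier bound cannot detect. The constant $\sum_a\Delta_a/K_a$ for the expected regret is the familiar one [1, 4, 12]. We need it to show that the quantile bounds cost nothing in expectation.

## 6 Matching Lower Bounds

Primes refer to a competing strategy, run on the same samples $X_{i,a}$ as `RA-UCB`. Some restriction on the competitor is necessary. Always playing $\star$ has zero regret on the given problem, and always playing an arm with $d_a<0$ has very negative empirical regret.

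A strategy is *efficient* if $\limsup\overline{\mathfrak R}'_T/L\le\sum_a\Delta_a/K_a$ on every problem with light arms.

For second-order statements we use a local variant of the uniformity condition of [10]. A strategy is *responsive* at a problem if there is $p$ such that the following holds for large $T$. Whenever one suboptimal arm is replaced by a light law $\eta$ with $\kappa(\eta)\ge\kappa^\star+1/L$, the other arms receive at most $L^p$ pulls in expectation.

`RA-UCB` is efficient by Theorem 1. It is also responsive. To see this, put $r=\kappa^\star+1/L$. Each unchanged arm has a law $\nu$ with $w(\kappa(\nu))/w(r)\ge e^{\lambda/L}$, so $h(\nu,r)\ge1/(CL^2)$. By Lemma 3, with probability at least $1-A/T$, the index of the new arm stays at least $r$ and every other arm is pulled at most $\lceil L^4\rceil$ times.

**Theorem 2.** *Let the arms be light.*

*(a) Every efficient strategy satisfies $\liminf q_T'(T^{-\beta})/\log T\ge Q(\beta)$ for all $\beta>0$.*

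*(b) For every responsive strategy there is $C$ such that, for large $T$ and all $x\in[0,\log T]$, with probability at least $1-Ce^{-x}$,*
$$N_a\le N_a'+C(x+\log\log T)\quad\text{for all }a\ne\star.$$
*If all $d_a>0$, then with the same probability*
$$\mathfrak R_T\le\mathfrak R'_T+C(x+\log\log T),$$
*and $q'_T(\delta)$ is at least the right side of (10) for each fixed $\delta$.*

*(c) If a responsive strategy has $\overline{\mathfrak R}'_T\le\sum_a\frac{\Delta_a}{K_a}\log T+o(\sqrt{\log T})$, then $\mathfrak R'_T-\mathfrak R_T=o_P(\sqrt{\log T})$. Its quantiles therefore satisfy (10), whatever the signs of the $d_a$.*

Part (b) compares the two strategies run by run. It is an analogue of the competitive optimality of log-optimal investment [3] and of pointwise converses in data compression [13].

*Proof.* We start with a change of measure in the style of [4]. For $\epsilon>0$, let $\eta$ be the measure $e^{-\epsilon-\ell_a}\nu_a$, completed to a probability by an atom at $B$. By (1) this is possible, and $\mathbb E_\eta V\le e^{-\epsilon}$. The law $\eta$ is light, because $\ell_a\ge0$ where $V\ge1$.

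Let $\mathbb P_\eta$ refer to the problem in which $\eta$ replaces $\nu_a$. Since $\nu_a\le e^{\epsilon+\ell_a}\eta$, for $k<T$ and real $z$ we have
$$\mathbb P\big(N_a'\le k,\ S_{N_a',a}\le z\big)\le e^{z+k\epsilon}\,\mathbb P_\eta(N_a'\le k)\le e^{z+k\epsilon}\,\frac{\mathbb E_\eta[T-N'_a]}{T-k}.\tag{11}$$

*(a)* Fix $\zeta\in(0,1)$. In (11), take $k=\lfloor(1-\zeta)L/K_a\rfloor$, $z=(1-\zeta/2)L$ and $\epsilon=\zeta K_a/4$. Efficiency gives $\mathbb E_\eta[T-N_a']=O(L)$, so the right side tends to zero. By the strong law, $\mathbb P(\max_{j\le k}S_{j,a}>z)\to0$. Hence $\mathbb P(N_a'\le k)\to0$.

It follows that the negative part of $N_a'/L-1/K_a$ tends to zero in mean. By efficiency, so does the positive part. Thus, on every problem with light arms,
$$N_a'/L\to1/K_a\quad\text{in probability.}\tag{12}$$

Now fix $\theta>0$ with $\Psi(\theta)<\infty$, and let $\mu_a$ attain (2). For this fixed $\mu_a$, the ratio in (2) is a smooth function of the parameter. It lies below $\psi_a$ and touches it at $\theta$, so the two derivatives agree. Therefore
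$$\Psi'(\theta)=\sum_a\frac{\Lambda'(\theta)-\mathbb E_{\mu_a}X}{K(\mu_a)},$$
$$I(\theta):=\theta\Psi'(\theta)-\Psi(\theta)=\sum_a\frac{\theta\Lambda'(\theta)-\Lambda(\theta)+\mathrm{KL}(\mu_a\|\nu_a)}{K(\mu_a)}\ge0.$$

The law of $\mathfrak R_T'$ is unchanged if the fictitious plays are drawn from a separate i.i.d. sequence. Define $\widetilde{\mathbb P}$ as follows. Arm $a$ has law $\mu_a$, the real plays of $\star$ keep the law $\nu_\star$, and the fictitious plays have density $e^{\theta x-\Lambda(\theta)}$ with respect to $\nu_\star$. Let $\mathcal L$ be the log-likelihood ratio of $\widetilde{\mathbb P}$ to $\mathbb P$ on the history and the $\sum_aN_a'$ fictitious plays.

By (12), applied to this new problem, $N_a'/L\to1/K(\mu_a)$ in $\widetilde{\mathbb P}$-probability. The strong law then gives $\mathfrak R_T'/L\to\Psi'(\theta)$ and $\mathcal L/L\to I(\theta)$ in $\widetilde{\mathbb P}$-probability. For every $\zeta>0$,
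$$\mathbb P\big(\mathfrak R_T'>(\Psi'(\theta)-\zeta)L\big)\ge\widetilde{\mathbb E}\big[e^{-\mathcal L};\ \mathfrak R_T'>(\Psi'(\theta)-\zeta)L\big]\ge(1-o(1))\,T^{-I(\theta)-\zeta}.$$
Consequently
$$\liminf q_T'(T^{-\beta})/L\ge\Psi'(\theta)\quad\text{whenever }I(\theta)<\beta.\tag{13}$$

It remains to choose $\theta$. A differentiable convex function is continuously differentiable, so $I$ is continuous. Moreover $I(0+)=0$, because $\Psi(\theta)\ge D\theta$ by (2) and $\Psi'$ is bounded above near zero.

Suppose that $I$ takes the value $\beta$, and let $\theta_\beta$ be the first point where it does. Letting $\theta\uparrow\theta_\beta$ in (13) gives the lower bound $\Psi'(\theta_\beta)=(\Psi(\theta_\beta)+\beta)/\theta_\beta\ge Q(\beta)$.

Otherwise $I<\beta$ throughout. Since $(\Psi/\theta)'=I/\theta^2$, the function $\Psi$ would stay bounded at a finite right endpoint of its domain. By lower semicontinuity it would be finite there, contradicting Lemma 2(b). So $\Psi$ is finite everywhere, and $\Psi'(\theta)\ge\Psi(\theta)/\theta\ge Q(\beta)-\beta/\theta$. Let $\theta\to\infty$.

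*(b)* The function $\log w$ is smooth near $\kappa^\star$. So for $\epsilon=C/L$ with $C$ large enough, we have $\kappa(\eta)\ge\kappa^\star+1/L$. Apply (11) with $k=n$ and $z=L-p\log L-x$. With probability at least $1-Ce^{-x}$, each $a$ satisfies $N_a'>n$ or $S_{N_a',a}>z$.

Intersect this event with that of Lemma 4. If $N_a'<N_a$, then $N_a'\le n$, and
$$K_a(N_a-N_a')/2-C\omega\le S_{N_a,a}-S_{N_a',a}\le C\omega.$$
This proves the first claim.

If all $d_a>0$, use Lemma 4(b) with $\zeta=\min_ad_a$ and $\mathbf j=\mathbf N\wedge\mathbf N'$. Since $|\mathbf N-\mathbf j|\le C\omega$, it gives $R(\mathbf N)\le R(\mathbf j)+C\omega$. It also gives $R(\mathbf N')\ge R(\mathbf j)-C\omega$. This proves the second claim. The statement on quantiles follows from Corollary 1(c) by taking $x=\log L$.

*(c)* Let $E$ be the event used in (b), with $x=2\log L$, so that $\mathbb P(E^c)\le C/L^2$. The event $\{N_a\ge i\}$ is independent of $X_{i,a}$, so Wald's identity applies. Also $\|S_{N_a\wedge n,a}\|_2\le n\|\ell_a\|_2\le CL$. Using Lemma 4(c) on $E$ and the Cauchy–Schwarz inequality on $E^c$, we get
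$$K_a\,\mathbb E[N_a\wedge n]=\mathbb E S_{N_a\wedge n,a}\ge L-C\log L.$$

Let $\Gamma_a=N_a'-N_a\wedge n$. The hypothesis now gives $\sum_a\Delta_a\mathbb E\Gamma_a\le o(\sqrt L)$. Part (b) gives $\mathbb E\Gamma_a^-\le C\log L+n\mathbb P(E^c)$. Hence $\mathbb E|\Gamma_a|=o(\sqrt L)$, and $N_a'-N_a=o_P(\sqrt L)$. Apply Lemma 4(b) with $\mathbf j=\mathbf N\wedge\mathbf N'$ to conclude. ∎

## Conclusion

With the threshold $\log(T(k+1))$, `RA-UCB` has asymptotically optimal expected regret and optimal quantiles of the empirical regret. It needs no knowledge of $\delta$. The quantiles are determined to second order for fixed $\delta$, and to first order for $\delta=T^{-\beta}$ with $\beta<1$. For $\beta\ge1$ our lower bound still holds, but our upper bound no longer excludes an underestimation of the optimal arm. We do not determine the optimal quantile in that range.

## A Dual Optimality Conditions

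*Proof of Lemma 1.* Let $\varphi(u)=\mathbb E_\mu[(V-1)G_u^{-s-1}]$. This function is finite and continuous on $[0,1)$, and $\varphi(0)>0$. If it has a zero in $(0,1)$, let $u$ be that zero.

Otherwise take $u=1$. The integrand decreases in $u$ and is bounded above by $V$, so monotone convergence gives $\varphi(1)\ge0$. In particular $V^{-s-1}$ is integrable.

In both cases $(u'-u)\varphi(u)\le0$ for all $u'$. This is the stated inequality, because $G_{u'}-G_u=(u'-u)(V-1)$. Minimality follows from the convexity of $g\mapsto g^{-s}$.

For $s=0$, Jensen's inequality gives $\mathbb E_\mu\log(G_{u'}/G_u)\le0$. Finally, $G_u$ is not almost surely $1$, so $\mathbb E_\mu\log G_u>1-\mathbb E_\mu G_u^{-1}\ge0$. ∎

*Proof of Lemma 2.* We drop the index $a$, and write $J_\theta(\mu)$ for the numerator in (2).

*The extremal fraction.* Let $P_\theta$ be the law proportional to $e^{-\theta x}\nu(dx)$. Both $e^{-\theta x}$ and $V(x)$ are nonincreasing, so Chebyshev's association inequality gives $\mathbb E_{P_\theta}V\ge\mathbb E_\nu V>1$.

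For $s\ge0$, let $u$ be given by Lemma 1 for $P_\theta$. It minimizes $F(\theta,s,\cdot)$.

For $s<0$, let $u$ maximize the continuous function $F(\theta,s,\cdot)$. This maximizer is unique. Indeed, for $-1<s<0$ the function is strictly concave. For $s\le-1$ it is convex and strictly larger at $1$ than at $0$.

Put $H(\theta,s)=F(\theta,s,u)$, so that $s$ is admissible if and only if $H(\theta,s)\le1$. Let $\mu_{\theta,s}$ have density $e^{\Lambda(\theta)-\theta x}G_u^{-s}/H(\theta,s)$ with respect to $\nu$. This law is light, and its divergence from $\nu$ is finite.

If $s<0$, its density is nonincreasing, so $V$ has mean greater than $1$ under it. If $s\ge0$, Lemma 1 gives
$$\mathbb E_{\mu_{\theta,s}}[G_{u'}/G_u]\le1\quad\text{for all }u'.\tag{14}$$
As in the previous proof, this implies $K(\mu_{\theta,s})=\mathbb E_{\mu_{\theta,s}}\log G_u>0$, and again $V$ has mean greater than $1$. In both cases $\mu_{\theta,s}\in\mathcal M$, and
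$$J_\theta(\mu_{\theta,s})=\log H(\theta,s)+s\,\mathbb E_{\mu_{\theta,s}}\log G_u\ge\log H(\theta,s)+sK(\mu_{\theta,s}).\tag{15}$$

*(a)* If $s$ is not admissible, (15) shows that the supremum in (2) exceeds $s$.

Conversely, let $s$ be admissible and $\mu\in\mathcal M$. The Donsker–Varadhan inequality gives $J_\theta(\mu)\le\log F(\theta,s,u')+s\,\mathbb E_\mu\log G_{u'}$. If $s\ge0$, take $u'=u$. If $s<0$, take the $u'$ that attains $K(\mu)$. Either way $J_\theta(\mu)\le sK(\mu)$. This proves (2) and the description of the admissible set.

Now let $s=\psi(\theta)$ be finite. We claim that $H(\theta,s)=1$. If $H(\theta,s)<1$, then $s-\epsilon$ would be admissible for small $\epsilon$, by dominated convergence. For $s>0$, this follows by keeping $u$ fixed. For $s\le0$, it follows from the bound
$$G_{u'}^{-s+\epsilon}\le G_{u'}^{-s}+(1\vee V)^{-s}\big((1\vee V)^\epsilon-1\big),$$
which is uniform in $u'$. The claim and (15) show that $\mu_{\theta,s}$ attains the supremum.

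*(b)* Convexity, lower semicontinuity and $\psi(0)=0$ follow from (2). Let $s_1=\psi(\theta_1)$ be finite. We construct, near $\theta_1$, a differentiable function $s(\theta)$ with admissible values and $s(\theta_1)=s_1$. This shows that $\psi$ is finite near $\theta_1$. It also shows differentiability when $\theta_1>0$, since a convex function touched from above by a differentiable function has only one subgradient at that point. Let $u$ and $\mu$ be the fraction and the law associated with $(\theta_1,s_1)$.

Suppose that $s_1\ge0$, and put
$$\xi=\exp\big(\Lambda(\theta)-\Lambda(\theta_1)-(\theta-\theta_1)X-(s-s_1)\log G_u\big).$$
By lightness and (14), $\mathbb E_\mu\xi^2$ is smooth near $(\theta_1,s_1)$. Its derivative in $s$ at that point is $-2K(\mu)\ne0$. The implicit function theorem gives $s(\theta)$ with $\mathbb E_\mu\xi^2=1$.

If $s(\theta)\ge0$, then $F(\theta,s(\theta),u)=\mathbb E_\mu\xi\le1$. Close to $\theta_1$, the only other possibility is $s_1=0$ and $s(\theta)=-t$ with $0<t\le1/2$. In that case the Cauchy–Schwarz inequality, Jensen's inequality and (14) give
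$$F(\theta,-t,u')=\mathbb E_\mu\big[\xi\,(G_{u'}/G_u)^t\big]\le1\quad\text{for all }u'.$$

Suppose now that $s_1<0$, so that $\theta_1>0$. We use Danskin's theorem [7]: if a function and its gradient in the parameters are jointly continuous, and its maximizer over a compact set is unique, then the maximum is continuously differentiable, with the gradient evaluated at the maximizer. These conditions hold for $F$ on $\{\theta>0,\ s<0\}$. Hence $\partial_sH(\theta_1,s_1)=-\mathbb E_\mu\log G_u$. By (15) and $J_{\theta_1}(\mu)=s_1K(\mu)$, this derivative equals $-K(\mu)\ne0$. The implicit function theorem gives $s(\theta)$ with $H(\theta,s(\theta))=1$.

*(c)* For $|s|<1$, let $p=1/(1-|s|)$ and $\xi=\exp(\Lambda(\theta)-\theta X-s\ell)$. If $\mathbb E_\nu\xi^p\le1$, then $s$ is admissible. This follows from Jensen's inequality when $s\ge0$, and from Hölder's inequality and (1) when $s<0$. A Taylor expansion gives
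$$\frac1p\log\mathbb E_\nu\xi^p=\theta d_a-sK_a+\frac{\theta^2\operatorname{Var}_{\nu_\star}X+\operatorname{Var}_\nu(\theta X+s\ell)}2+O(\theta^3+|s|^3).$$
Take $s=\theta d_a/K_a+\theta^2v_a/2+c\theta^3$. For small $\theta$ with $c\theta\le1$, the right side is at most $(C-cK_a)\theta^3$, where $C$ does not depend on $c$. Choose $c>C/K_a$. ∎

## B Concentration of the Index

*Proof of Lemma 3.* (a) Here $\mathbb E_\nu G_u^r\le1$ for every $u$, so $M_k(r)$ is a nonnegative supermartingale started at $1$. By (3), $U_k<r$ implies $M_k(r)>1/\gamma$. Apply Ville's maximal inequality.

(b) The derivative of $\mathbb E_\nu(G_u^r)^{-1/2}$ at $u=0$ is negative, so $h(\nu,r)>0$. If $U_k\ge r$, then $\prod_{i\le k}G_u^r(X_i)^{-1/2}\ge\sqrt{\gamma/(k+1)}$ for every $u$. Apply Markov's inequality and optimize over $u$.

(c) Let $Z=(1+\epsilon)w(X)/\mathbb E_\nu w$, so that $Z\le w(X)/w(r)$. Put $\rho=4\,\mathbb E_\nu w^2/(\mathbb E_\nu w)^2\ge4$. Then $\mathbb E(Z-1)=\epsilon$ and $\mathbb E(Z-1)^2\le\rho$. For $t\ge-1/2$ we have $(1+t)^{-1/2}\le1-t/2+t^2$. With $u=\epsilon/(4\rho)$, this gives
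$$\mathbb E_\nu(G_u^r)^{-1/2}\le1-\frac{u\epsilon}2+u^2\rho=1-\frac{\epsilon^2}{16\rho}.\qquad∎$$

## C Control of a Typical Run

*Proof of Lemma 4.* Let $\xi_i$ be i.i.d. and centered, with a Laplace transform that is finite near zero. Given $\zeta'>0$, choose $t>0$ with $\log\mathbb Ee^{\pm t\xi_1}\le t\zeta'$. Ville's inequality and a union bound over the starting point give
$$\mathbb P\Big(\exists j\le An,\ \exists k\ge j:\ \Big|\sum_{j<i\le k}\xi_i\Big|>\zeta'(k-j)+\frac\omega t\Big)\le2(An+1)e^{-\omega}\le Ce^{-x}.$$
Apply this to the centered $\ell_a(X_{i,a})$ with $\zeta'=K_a/2$ to get (a). Apply it to the centered $X_{i,a}$ and $Y_j$ with $\zeta'=\zeta/2$ to get (b).

For (c), use steps 1 and 2 of Section 5 with $y=x+\log n$. By (9) and Markov's inequality, they fail with probability at most $Ce^{-x}$. When they hold, $N_a\le n$, and (6) gives $S_{N_a,a}\le W_{N_a,a}\le L+C\omega$.

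By (1), $M_{k,a}e^{-S_{k,a}}$ is a nonnegative supermartingale started at $1$. So with probability at least $1-e^{-x}$, we have $S_{k,a}\ge\log M_{k,a}-x$ for all $k$. By (7), some $k\le N_a$ then has $S_{k,a}\ge L-1-x$. Part (a) now gives $S_{N_a,a}\ge L-C\omega$. ∎
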